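# WORST-CASE POTENTIAL REDUCTIONS IN THE METHOD OF KOJIMA *et al.* FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *We study one iteration of the primal-dual potential reduction method of Kojima et al., for linear programs with $n\ge3$ variables and potential parameter $n+\nu$. For $\nu\ge\sqrt{2n-1}$, Roos and Vial gave the reductions 0.267 with equal step sizes and 0.345 with different step sizes. We raise both constants to 1.7. For equal step sizes we show that the worst-case reduction of an exact line search never exceeds $\ln9$, and equals $\ln 9$ if and only if $\nu\ge2\sqrt{n-1}$. For different step sizes and $n\ge4$, it never exceeds $\ln25$, and equals $\ln 25$ once $\nu^2/(n+\nu)$ exceeds a large absolute constant.*

**Keywords:** Interior point method, linear programming, potential reduction, line search, worst-case analysis.

**Résumé.** – *Nous étudions une itération de la méthode de Kojima et al. en programmation linéaire, avec $n\ge3$ variables. Pour $\nu\ge\sqrt{2n-1}$, nous portons à 1,7 les constantes 0,267 et 0,345 de Roos et Vial. Avec des pas égaux, la meilleure réduction garantie vaut $\ln9$ si et seulement si $\nu\ge2\sqrt{n-1}$. Avec des pas distincts et $n\ge4$, elle vaut $\ln25$ dès que $\nu^2/(n+\nu)$ dépasse une grande constante absolue.*

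**Mots clés :** Points intérieurs, programmation linéaire, réduction de potentiel, recherche linéaire.

## 1. INTRODUCTION

In [3], Kojima *et al.* obtained an $O(\sqrt nL)$ iteration bound by proving that each step of their method lowers a potential function by at least 0.2. For the linear programs

$$(P)\quad\min\,(c^Tx: Ax=b,\ x\ge0),\qquad (D)\quad\max\,(b^Ty: A^Ty+s=c,\ s\ge0),$$

with $x,s\in\mathbb R^n$, this function is

$$f(x,s)=(n+\nu)\ln x^Ts-\sum_{i=1}^n\ln x_is_i,\qquad \nu>0 .$$

It is due to Tanabe [7] and to Todd and Ye [9]; see [8] for a survey.

Roos and Vial [6] asked how large a reduction can be guaranteed. For $\nu\ge\sqrt{2n-1}$ they gave 0.267 when the primal and dual step sizes are equal, and 0.345 when they may differ. For $\nu\ge\sqrt n$ the second constant becomes 0.269. We know of no larger published constants for this method. Unequal steps were also analysed by Bosch and Anstreicher [2], in connection with partial updating. For Karmarkar's algorithm the corresponding question was settled by Anstreicher [1] and McDiarmid [4], the answer being about 0.72.

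We keep the potential function and the search directions of [3, 6]. Let $\delta_1(n,\nu)$ be the reduction given by an exact line search with equal step sizes, in the worst case over all problems with $n$ variables and all strictly feasible pairs $(x,s)$. Let $\delta_2(n,\nu)\ge\delta_1(n,\nu)$ be the same quantity for two independent step sizes.

For $n\ge3$ we first show, with explicit step sizes, that

- $\delta_1>0.96$ if $\nu\ge\sqrt n$;
- $\delta_1\ge1.7$ if $\nu\ge\sqrt{2n-1}$;
- $\delta_1\ge\ln9\approx2.197$ if $\nu\ge2\sqrt{n-1}$.

Next we show that $\delta_2\ge\ln25\approx3.219$ if $\nu^2\ge10^7(n+\nu)$. The factor $10^7$ is crude, and we do not determine the exact threshold in this case.

Finally we give upper bounds. For every $\nu$ one has $\delta_1\le\ln9$ if $n\ge3$, and $\delta_2\le\ln25$ if $n\ge4$. The first inequality is strict for $\nu<2\sqrt{n-1}$, and the second for $\nu<\sqrt{6n-9}$. For $\nu=\sqrt{2n-1}$ and large $n$ one has $\delta_1<1.76$ and $\delta_2<2.1$.

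**Notation.** The all-one vector is $e$, the unit vectors are $e_i$, and $\|\cdot\|$ is the Euclidean norm. Powers of vectors are taken entrywise, and $X,S,V$ are the diagonal matrices of $x,s,v$. We put

$$\rho=n+\nu,\qquad\psi(t)=t-\ln(1+t),\qquad\omega(u)=\frac{(1-u)^2}{4u}.$$

## 2. SEARCH DIRECTIONS AND POTENTIAL VARIATION

Let $(x,s)$ be strictly feasible and $\mu=x^Ts/\rho$. Up to a positive factor, the directions of [3, 6] are given by

$$A\Delta x=0,\qquad\Delta s\in\operatorname{range}A^T,\qquad S\Delta x+X\Delta s=\mu e-Xs .$$

Put $w=Xs/\mu$, $v=w^{1/2}$, $g=v^{-1}-v$, $p=VX^{-1}\Delta x$ and $q=VS^{-1}\Delta s$. Then

$$\|v\|^2=\rho,\qquad p+q=g,\qquad p^Tq=0.\tag{1}$$

Step sizes $\alpha,\beta\ge0$ are *feasible* if $x+\alpha\Delta x>0$ and $s+\beta\Delta s>0$. They reduce the potential by

$$R(\alpha,\beta)=-\rho\ln\Big(1+\frac{\alpha v^Tp+\beta v^Tq}{\rho}\Big)+\sum_i\ln\Big(1+\frac{\alpha p_i}{v_i}\Big)+\sum_i\ln\Big(1+\frac{\beta q_i}{v_i}\Big).\tag{2}$$

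LEMMA 1: *Every triple $(v,p,q)$ with $v>0$ that satisfies (1) arises from some linear program.*

*Proof:* Let the null space of $A$ be spanned by $p$. Take $b=Av$, $c=v$, $y=0$ and $x=s=v$. □

Hence $\delta_1=\inf\sup_\alpha R(\alpha,\alpha)$ and $\delta_2=\inf\sup_{\alpha,\beta}R(\alpha,\beta)$, where the infima are over the solutions of (1) and the suprema over feasible steps. The problem data play no further role, and we reuse the letters $b,c,y$.

Since $v^Tg=-\nu$, equal steps multiply the duality gap by $1-\alpha\nu/\rho$. Define

$$T_a(u,r)=a(u-1)+\ln\Big(1-a+\frac{a(1+ar)}{u}\Big).$$

Using $\sum_i(w_i-1)=\nu$, we get

$$R(\alpha,\alpha)=\rho\,\psi(-\alpha\nu/\rho)+\sum_iT_\alpha(w_i,p_iq_i).\tag{3}$$

The products $p_iq_i$ sum to zero and satisfy $p_iq_i\le g_i^2/4=\omega(w_i)$, a standard observation (see, *e.g.*, [5]). At this upper bound,

$$T_a(u,\omega(u))=a(u-1)+2\ln\Big(1+\frac a2\Big(\frac1u-1\Big)\Big).\tag{4}$$

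## 3. POTENTIAL REDUCTIONS WITH EQUAL STEP SIZES

We first rescale $w$ so that $n$ and $\nu$ are essentially replaced by one parameter $K$.

LEMMA 2: *Let $0<K<2n$ and $\nu^2\ge Kn-K^2/4$. Put*

$$\gamma=\frac K4\ \text{ if }\nu^2\ge Kn,\qquad\gamma=\frac K4-\frac{K^2}{16(2n-K)}\ \text{ otherwise}.$$

*There are numbers $\varepsilon>0$, $u_i>0$ and $r_i\le\omega(u_i)$, with $\sum_ir_i=-K/4$, that have the following property. Let $c=\sum_i\max(0,-r_i)$. If $0<a\le1$ and $ac<1$, then the step $\alpha=a(1+\varepsilon)/(1+a\varepsilon/2)$ is feasible and*

$$R(\alpha,\alpha)\ge Ka+\gamma a^2+\sum_iT_a(u_i,r_i).$$

*Proof:* Put

$$\theta=\frac K2-\sqrt{\nu^2-Kn+\frac{K^2}4},\qquad U=n-\theta,\qquad\varepsilon=\frac{\nu+\theta}U .$$

Then $U>0$ and $\nu^2-\theta^2=KU$. Hence $|\theta|<\nu$ and $\varepsilon>0$. With $d=(p-q)/2$, define

$$u_i=\frac{w_i}{1+\varepsilon},\qquad r_i=\omega(u_i)-(1+\varepsilon)d_i^2 .$$

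We have $1+\varepsilon=\rho/U$, so $\sum_iu_i=U$. Also $4\|d\|^2=\|g\|^2$ by (1). Therefore

$$-4\sum_ir_i=(1+\varepsilon)\|g\|^2-4\sum_i\omega(u_i)=(2\varepsilon+\varepsilon^2)U-2n\varepsilon=\varepsilon(\nu-\theta)=K.$$

Let $\lambda=1/(1+a\varepsilon/2)$. The two factors $1+\alpha p_i/v_i$ and $1+\alpha q_i/v_i$ are equal to

$$\lambda\Big(1-\frac a2+\frac a{2u_i}\pm a\,d_i\sqrt{\frac{1+\varepsilon}{u_i}}\Big).$$

Their sum is positive, and so is their product $\lambda^2\big(1-a+a(1+ar_i)/u_i\big)$. Thus the step is feasible.

Put $\sigma_\pm=(\nu\pm\theta)/(2U)$. The gap is multiplied by $\lambda(1-a\sigma_-)$, which is therefore positive. Substituting in (2), and using $\sum_i(1-u_i)=\theta$, we obtain $R(\alpha,\alpha)=G(a)+\sum_iT_a(u_i,r_i)$, where

$$G(a)=a\theta-(n-\nu)\ln(1+a\sigma_+)-(n+\nu)\ln(1-a\sigma_-).$$

For $0\le t\le a$ let $N=U(1+t\sigma_+)(1-t\sigma_-)=U+t\theta-t^2K/4>0$. Then

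$$G'(t)=\theta+\frac{U(K-\theta)+ntK/2}{N}=K+\frac{tK}2-\frac{t\,(\theta-tK/2)(K+tK/2-2\theta)}{2N}.$$

Since $2\theta\le K$, the last fraction can be positive only if $\theta>tK/2$. This never happens if $\nu^2\ge Kn$, for then $\theta\le0$. If it does happen, then $N\ge U\ge n-K/2$, and the arithmetic-geometric mean inequality gives

$$(\theta-tK/2)(K+tK/2-2\theta)\le\frac{(K-tK/2)^2}8\le\frac{K^2}8 .$$

In all cases $G'(t)\ge K+2\gamma t$. Since $G(0)=0$, the lemma follows. □

We now bound the sum by a function of $c$ alone. Let $0<a\le1$. For $r\ge0$, the roots of $\omega(u)=r$ are $y$ and $1/y$, where $y=1+2r+2\sqrt{r(1+r)}$. Put

$$H_a(r)=T_a(1/y,r)=a\Big(\frac1y-1\Big)+2\ln\Big(1+\frac{a(y-1)}2\Big).$$

For $0\le c<1/a$ put

$$V_a(c)=a\Big(\frac\eta z-1\Big)+2\ln z,\qquad\eta=\sqrt{1-ac},\qquad z=\frac{a\eta+\sqrt{a^2\eta^2+4(1-a)}}2 .$$

LEMMA 3: *The functions $H_a$ and $V_a$ are concave and vanish at 0, and $H_a$ is increasing. In the situation of Lemma 2,*

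$$\sum_iT_a(u_i,r_i)\ge H_a(c-K/4)+V_a(c).$$

*Proof:* The values at 0 are immediate. For $1+ar>0$, the derivative

$$\frac{\partial T_a}{\partial u}=a-\frac{a(1+ar)}{(1-a)u^2+a(1+ar)u}\tag{5}$$

increases with $u$. For $r=-c$ it vanishes at $u=\eta/z$, which gives $V_a(c)=\min_{u>0}T_a(u,-c)$. As a minimum of concave functions of $c$, $V_a$ is concave. Further,

$$H_a'(r)=4a-\frac{4a^2}{(1+1/y)\big(a+(2-a)/y\big)} .$$

This is positive and decreases as $y$ grows. So $H_a$ is increasing and concave.

We claim that $T_a(u,r)\ge H_a(r)$ whenever $0\le r\le\omega(u)$. In that case $u\le1/y$ or $u\ge y$. The derivative (5) is nonpositive for $u\le1$. It is nonnegative for $u\ge y$, because $y\ge1+ar$. So it suffices to compare $u=y$ with $u=1/y$.

Let $M_1=1+a(y-1)/2$ and $M_2=1+a(1/y-1)/2$. Then $M_1\ge M_2>0$ and $M_1M_2=1+a(2-a)r\ge1$. We use the inequality

$$\ln t\le(t-1)/\sqrt t\qquad(t\ge1).\tag{6}$$

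With (4) it gives

$$T_a(y,r)-T_a(1/y,r)=2(M_1-M_2)-2\ln(M_1/M_2)\ge0,$$

which proves the claim.

Thus the $i$-th term of the sum is at least $H_a(r_i)$ if $r_i\ge0$, and at least $V_a(-r_i)$ otherwise. The positive $r_i$ add up to $c-K/4$ and the negative ones to $-c$. A concave function that vanishes at 0 is subadditive, and the lemma follows. □

We use Lemma 2 in three cases:

- $K=1$ and $\gamma_1=1/4$, if $\nu\ge\sqrt n$;
- $K=2$ and $\gamma_2=7/16$, if $\nu\ge\sqrt{2n-1}$ and $n\ge3$;
- $K=4$ and $\gamma_4=1/2$, if $\nu\ge2\sqrt{n-1}$ and $n\ge3$.

In each case $\gamma\ge\gamma_K$, so the reduction is at least

$$F_K(a,c)=Ka+\gamma_Ka^2+H_a(c-K/4)+V_a(c).$$

It remains to choose $a$ for each $c\ge K/4$. We begin with large $c$.

LEMMA 4: *If $0<a\le1/2$ and $c=1/a-a/4$, then for $K=1,2,4$,*

$$F_K(a,c)\ge\ln9-(4-K)a-(1/2-\gamma_K)a^2 .$$

*Proof:* Since $H_a$ is increasing, it suffices to treat $K=4$. Let $\phi=a^2/2$. Concavity of the logarithm gives

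$$T_a(u,-c)\ge a(u-1)-(1-\phi)\ln\frac{1-\phi}{1-a}+\phi\ln\frac a{2u}.$$

The last term is at least $\phi(1-2u/a)=\phi-au$. By (6),

$$(1-\phi)\ln\frac{1-\phi}{1-a}\le a\Big(1-\frac a2\Big)\sqrt{\frac{1-a^2/2}{1-a}}\le a,$$

where the second inequality is equivalent to $(1-a/2)^2\ge1/2$. Hence $V_a(c)\ge-2a+a^2/2$.

For $r=c-1$ we have $y=2c-1+2\sqrt{c(c-1)}\le4/a$. Therefore

$$H_a(c-1)\ge-a+\frac{a^2}4+2\ln Z,\qquad Z=1+Y+\sqrt{Y(Y+a)},\qquad Y=1-a-\frac{a^2}4.$$

The geometric mean is at least the harmonic mean, and $2Y+a\ge11/8$. So

$$Z\ge1+2Y+\frac a2-\frac{a^2}{2(2Y+a)}\ge3\Big(1-\frac a2-\frac{19}{66}a^2\Big).$$

Let $t=a/2+5a^2/8$, so that $t\le13a/16$. Then

$$\exp(-t)\le1-t+\frac{t^2}2\le1-\frac a2-\frac{151}{512}a^2\le\frac Z3 .$$

Adding the estimates gives $F_4(a,c)\ge2t+2\ln Z\ge\ln9$. □

For the other values of $c$ write $c=K/4+\omega(y)$ with $y\ge1$. By Lemma 3, $F_K(a,\cdot)$ is concave, so on any interval it is smallest at an end point. The table lists intervals, a value of $a$ for each, and the values of $F_K$ at both ends, rounded down. In every row $ac<1$. An asterisk denotes the end point $c=1/a-a/4$, where the entry is the bound of Lemma 4.

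| $K$ | $a$ | range of $y$ | left end | right end |
|---|---|---|---|---|
| 1 | 1 | 1 to 3 | $\frac54+\ln\frac34$ | 1.094 |
| 1 | 0.7 | 3 to 6 | 1.072 | 1.076 |
| 1 | 0.39 | 6 to ∗ | 1.225 | 0.989 |
| 2 | 1 | 1 to 2.3 | 1.744 | 1.722 |
| 2 | 0.85 | 2.3 to 3.2 | 1.723 | 1.712 |
| 2 | 0.73 | 3.2 to 4 | 1.708 | 1.719 |
| 2 | 0.64 | 4 to 5 | 1.706 | 1.719 |
| 2 | 0.55 | 5 to 6.5 | 1.714 | 1.711 |
| 2 | 0.43 | 6.5 to 9 | 1.709 | 1.727 |
| 2 | 0.32 | 9 to 12 | 1.727 | 1.855 |
| 2 | 0.24 | 12 to ∗ | 1.732 | 1.713 |
| 4 | 2/3 | 1 to 3.5 | 2.258 | 2.273 |
| 4 | 1/2 | 3.5 to ∗ | 2.224 | $\ln9$ |

Beyond an asterisk we determine $a$ from $c=1/a-a/4$. This makes $a$ smaller, so the bound of Lemma 4 does not decrease. We have proved the following result.

THEOREM 1: *With equal step sizes the potential can be reduced by at least*

1. *$\frac54+\ln\frac34>0.96$, if $\nu\ge\sqrt n$;*
2. *$1.7$, if $n\ge3$ and $\nu\ge\sqrt{2n-1}$;*
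3. *$\ln9$, if $n\ge3$ and $\nu\ge2\sqrt{n-1}$.*

*Remark:* These steps decrease the duality gap. Given the directions, they are found in $O(n)$ operations, without a search. Since $f\ge\nu\ln x^Ts+n\ln n$, a reduction $\delta$ per step yields an iteration bound in which the logarithm of the required accuracy has coefficient $\nu/\delta$. For $\nu=\sqrt{2n-1}$ and $n\ge3$, this coefficient drops from about $4.1\sqrt n$ to less than $0.84\sqrt n$. The order $O(\sqrt nL)$ is unchanged.

## 4. FURTHER IMPROVEMENT WITH DIFFERENT STEP SIZES

We now allow $\alpha\ne\beta$. We do not build on the corresponding analysis in [6], because Lemma 7 of that paper fails at the point $(1,0)$. There its left side is $\ln2-1\approx-0.307$ and its right side is about $-0.345$. The constants 0.345 and 0.269 are nevertheless valid, by Theorem 1.

Let $P=\|p\|^2=g^Tp$ and $Q=\|q\|^2=g^Tq$. Applying $\ln(1+t)\le t$ to the first term of (2) gives

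$$R(\alpha,\beta)\ge\varphi_p(\alpha)+\varphi_q(\beta),\qquad\varphi_p(\alpha)=\alpha P-\sum_i\psi(\alpha p_i/v_i),\tag{7}$$

with $\varphi_q$ defined likewise.

Put $\xi_i=g_ip_i$ and $\zeta_i=g_iq_i$, so that $\xi_i+\zeta_i=g_i^2\ge0$. The indices fall into three disjoint classes:

$$I_0=\{i:\xi_i\ge0,\ \zeta_i\ge0\},\qquad I_1=\{i:\xi_i<0\},\qquad I_2=\{i:\zeta_i<0\}.$$

Denote the sums of $(\xi_i,\zeta_i)$ over these classes by $(h,h')$, $(-\ell,b)$ and $(b',-\ell')$, respectively. Then $P=h-\ell+b'$. Since $\xi_i\ge-q_i^2/4$ and $\zeta_i\ge-p_i^2/4$,

$$\ell\le Q/4,\qquad\ell'\le P/4.\tag{8}$$

Let $J=\{i:w_i\ge1\}$. We have $\sum_J(w_i-1)\ge\nu$ and $\sum_Jw_i\le\rho$. By the Cauchy–Schwarz inequality,

$$P+Q\ge\sum_{i\in J}g_i^2\ge\nu^2/\rho.\tag{9}$$

LEMMA 5: *Let $\alpha>0$, $\alpha\ell\le3/5$ and $\alpha^2P\le1/25$. For $k=0,1,2$ put $Z_k=\alpha\sum_{I_k}\xi_i$ and $Y_k=\alpha\sum_{I_k\cap J}\xi_i$. Then $\alpha$ is a feasible primal step and*

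$$\varphi_p(\alpha)\ge\sum_{k=0}^2\Big(\ln(1+Z_k)+\frac{Y_k}{Z_k}\psi(Z_k)\Big)-5\alpha^2P .$$

*Here $Y_k/Z_k\in[0,1]$ is read as 0 if $Z_k=0$. The symmetric statement holds for $\varphi_q$.*

*Proof:* Let $t_i=\alpha p_i/v_i$. If $i\notin J$, then $t_i=\alpha\xi_i+\alpha v_ip_i\ge-4/5$. Since $t_i-\alpha\xi_i=w_it_i$, convexity of $\psi$ gives

$$\psi(t_i)\le\psi(\alpha\xi_i)+\frac{w_it_i^2}{1+t_i}\le\psi(\alpha\xi_i)+5\alpha^2p_i^2 .$$

If $i\in J$, then $|t_i|\le\alpha|p_i|\le1/5$, and $\psi(t_i)\le t_i^2/(1+t_i)\le5\alpha^2p_i^2$. So the step is feasible, and

$$\varphi_p(\alpha)\ge\sum_{i\notin J}\ln(1+\alpha\xi_i)+\sum_{i\in J}\alpha\xi_i-5\alpha^2P .$$

Within $I_k$ the $\xi_i$ have one sign, and $Z_k>-1$. Hence this class contributes at least $\ln(1+Z_k-Y_k)+Y_k$. This expression is concave in $Y_k$. It equals $\ln(1+Z_k)$ at $Y_k=0$ and $\ln(1+Z_k)+\psi(Z_k)$ at $Y_k=Z_k$. Bounding it below by its chord proves the lemma. □

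Let $\tau=(2\sqrt6-2)/5\approx0.5798$ be the positive root of $5\tau^2=4(1-\tau)$.

LEMMA 6: *Let $\ell,\ell'>0$, $\alpha=\tau/\ell$ and $\beta=\tau/\ell'$. Then $b>\ell$, $b'>\ell'$, $\min(h,h')\ge\ell+\ell'$, and*

$$\Pi:=(1-\tau)^2(1+\alpha b')(1+\alpha h)(1+\beta b)(1+\beta h')\ge25 .$$

*Proof:* On $I_1\cup I_2$ we have $g_i\ne0$, so $b>\ell$ and $b'>\ell'$. Define $c>\ell$ and $c'>\ell'$ by

$$\frac\ell b+\frac\ell c=1,\qquad\frac{\ell'}{b'}+\frac{\ell'}{c'}=1.\tag{10}$$

If $g_i\ne0$, then $p_iq_i=\xi_i\zeta_i/(\xi_i+\zeta_i)$. If $g_i=0$, then $p_iq_i\le0$ and $\xi_i=\zeta_i=0$. On the half-plane $\xi+\zeta>0$, the function $\xi\zeta/(\xi+\zeta)$ is concave and positively homogeneous, hence superadditive. So $p^Tq=0$ implies that $h+h'>0$ and

$$c+c'\le\frac{hh'}{h+h'} .$$

This gives $\min(h,h')\ge\ell+\ell'$, and also $\sqrt{hh'}\ge2(c+c')\ge4\sqrt{cc'}$.

Put $B=\sqrt{bb'/(\ell\ell')}$ and $C=\sqrt{cc'/(\ell\ell')}$. The Cauchy–Schwarz inequality and (10) give $1/B+1/C\le1$, that is, $BC\ge B+C$. Applying the same inequality to the factors of $\Pi$ in pairs, we get

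$$\frac{\sqrt\Pi}{1-\tau}\ge(1+\tau B)(1+4\tau C)\ge1+\tau(1+4\tau)B+4\tau(1+\tau)C .$$

Let $\Lambda=(4+\tau)/(1-\tau)$. The equation for $\tau$ shows that $\tau(1+4\tau)=\Lambda(1-\tau)^2$ and $4\tau(1+\tau)=\Lambda\tau^2$. Moreover,

$$(1-\tau)^2B+\tau^2C\ge(1/B+1/C)^{-1}\ge1 .$$

Thus $\sqrt\Pi\ge(1-\tau)(1+\Lambda)=5$. □

THEOREM 2: *If $\nu^2\ge10^7(n+\nu)$, then with different step sizes the potential can be reduced by at least $\ln25$.*

*Proof:* By (9), $\Gamma:=P+Q\ge10^7$.

Suppose first that $P\le120\ell$ and $Q\le120\ell'$. By (8), the numbers $\ell,\ell',P,Q$ are positive, and the ratios $\ell/\ell'$ and $P/Q$ lie in $[1/30,30]$. In particular $P,Q\ge\Gamma/31$.

Take $\alpha,\beta$ as in Lemma 6, and let $m=\min(\alpha,\beta)$. Then $\alpha P\le70$, so $\alpha^2P\le4900/P<1/25$. The same holds for $\beta$ and $Q$. Hence Lemma 5 applies in both spaces, and its error terms add up to at most

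$$350(\alpha+\beta)\le10850\,m.$$

By Lemma 6, each of $\alpha b'$, $\alpha h$, $\beta b$, $\beta h'$ is at least $\tau/30>1/52$. For $Z\ge1/52$ we have $\psi(Z)/Z\ge Z/(2+2Z)\ge1/106$. So the terms of Lemma 5 that contain $\psi$ add up, over both spaces, to at least

$$\frac m{106}\sum_{i\in J}\big(\max(\xi_i,0)+\max(\zeta_i,0)\big)\ge\frac m{106}\sum_{i\in J}g_i^2\ge\frac{10^7m}{106}>10850\,m .$$

By (7) and Lemma 6, $R(\alpha,\beta)\ge\ln\Pi\ge\ln25$.

In the remaining case we may assume, by symmetry, that $P>120\ell$. We may also assume that $P\ge\Gamma/31$. Indeed, otherwise $Q>30P\ge120\ell'$ and $Q\ge\Gamma/31$, and we exchange the two spaces.

Take $\alpha=60/P$ and $\beta=0$. Then $\alpha\ell<1/2$, $\alpha^2P<1/25$ and $\alpha(b'+h)\ge60$. Lemma 5 gives

$$R(\alpha,0)\ge\ln\frac{61}2-\frac{18000}P\ge\ln\frac{61}2-0.06>\ln25.\qquad\square$$

## 5. LIMITS TO FURTHER IMPROVEMENT

One family of examples gives the upper bounds for both $\delta_1$ and $\delta_2$. Let $j\in\{1,2\}$ and $n\ge j+2$. Take $w_1=\dots=w_j=t$ and $w_{j+1}=t_0$, and let the other $w_i$ be equal, with $\sum_iw_i=\rho$. Put $p=g/2+d$ and $q=g/2-d$, where

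$$d=\frac{\|g\|}2\,e_1\quad(j=1),\qquad d=\frac{\|g\|}{\sqrt8}\,(e_1-e_2)\quad(j=2).$$

Then (1) holds, so Lemma 1 applies. We have

$$p_iq_i=\omega(w_i)\quad(i>j),\qquad p_iq_i=-\frac1j\sum_{k>j}\omega(w_k)\quad(i\le j).$$

For $j=2$, exchanging the first two coordinates exchanges $p$ and $q$. So the two sums in (2) are the same function of their step sizes. The first term of (2) is a convex function of $\alpha+\beta$. Therefore $2R(\alpha,\beta)\le R(\alpha,\alpha)+R(\beta,\beta)$. For both values of $j$ it follows that

$$\delta_j\le\sup_\alpha R(\alpha,\alpha).$$

THEOREM 3: *Let $j\in\{1,2\}$ and $n\ge j+2$.*

1. *For every $\nu>0$ one has $\delta_j(n,\nu)\le2\ln(2j+1)$. The inequality is strict if $\nu^2<2(j+1)n-(j+1)^2$.*
2. *If $\nu=\sqrt{2n-1}$ and $n$ is large enough, then $\delta_1<1.76$ and $\delta_2<2.1$.*

*Proof:* 1. Fix $n$ and $\nu$. Put $t=j(2j+1)t_0$ and $\alpha=at_0$, and let $t_0\to0$. With $\kappa=(\nu+j+1)^2/\rho$ we have

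$$4\sum_{k>j}\omega(w_k)=\frac1{t_0}-2+\kappa+O(t_0).$$

The first term of (2) and the coordinates $i>j+1$ together contribute $\alpha(\kappa-j-1)+O(\alpha^2)$. Hence

$$\begin{aligned}R(\alpha,\alpha)={}&at_0(\kappa-j-1)+O(t_0^2)+2\ln\Big(1+\frac{a(1-t_0)}2\Big)\\&+j\ln\Big(1-at_0+\frac a{j(2j+1)}\Big(1-\frac{a\,(1+(\kappa-2)t_0)}{4j}\Big)+O(t_0^2)\Big).\end{aligned}$$

The feasible values of $a$ stay bounded, because the argument of the last logarithm must be positive. On bounded sets, $\exp R$ extends to a smooth function of $(a,t_0)$ near $t_0=0$.

At $t_0=0$ the right side has negative second derivative in $a$. Its first derivative vanishes at $a=4j$, where its value is $2\ln(2j+1)$. The maximum is thus unique and nondegenerate. Its first-order variation is the partial derivative with respect to $t_0$ at $a=4j$, which gives

$$\sup_\alpha R(\alpha,\alpha)=2\ln(2j+1)+\frac{8j^2}{2j+1}\big(\kappa-2(j+1)\big)\,t_0+O(t_0^2).$$

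This proves the upper bound. It is strict if $\kappa<2(j+1)$, which is the stated condition on $\nu$.

2. Fix $t,t_0$ and let $n\to\infty$, so that $\nu^2/n\to2$. Then $\sum_{i>j+1}\omega(w_i)\to1/2$. The first term of (3) tends to $\alpha^2$. By (4), the sum of the terms with $i>j+1$ tends to $2\alpha-\alpha^2/2$.

Take $(t,t_0)=(2/3,1/4)$ for $j=1$, and $(t,t_0)=(6/7,1/5)$ for $j=2$. The limits of $R(\alpha,\alpha)$ are

$$E_1(\alpha)=\frac{11}{12}\alpha+\frac{\alpha^2}2+2\ln\Big(1+\frac32\alpha\Big)+\ln\Big(1+\frac\alpha2-\frac{51}{32}\alpha^2\Big),$$

$$E_2(\alpha)=\frac{32}{35}\alpha+\frac{\alpha^2}2+2\ln(1+2\alpha)+2\ln\Big(1+\frac\alpha6-\frac{91}{120}\alpha^2\Big).$$

The feasible intervals converge to bounded intervals, and $\exp R$ converges uniformly. So the suprema converge as well.

Both limit functions are concave, since their last terms have second derivative below $-2$. Direct evaluation gives

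$$E_1(0.7)<1.7586,\qquad0<E_1'(0.7)<0.04,\qquad E_1'(0.71)<0,$$

$$E_2(0.8)<2.095,\qquad0<E_2'(0.8)<0.03,\qquad E_2'(0.81)<0 .$$

Hence $\max E_1<1.759$ and $\max E_2<2.096$. □

Combining the three theorems, we obtain

$$\delta_1(n,\nu)=\ln9\iff\nu\ge2\sqrt{n-1}\qquad(n\ge3),$$

$$\delta_2(n,\nu)=\ln25\quad\text{if }\ \nu^2\ge10^7(n+\nu)\qquad(n\ge4).$$

*Remark:* Roos and Vial [6, Section 3] point to a tradeoff in the choice of $\nu$, between the reduction in one step and the total reduction required. For equal step sizes and $n\ge3$, the guaranteed reduction reaches its maximum exactly at $\nu=2\sqrt{n-1}$, so a larger $\nu$ adds nothing to it. For different step sizes and $n\ge4$, Theorem 3 shows that the maximum is not reached below $\sqrt{6n-9}$. Whether it is reached at that value remains open.
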